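\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{definite}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\begin{frontmatter}

\title{A Tight Unconditional Lower Bound on the Time for Dimensionality Reduction of Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse random projection embeds a vector in time that scales with its number $N$ of nonzero entries. In the known constructions, the time per entry also grows with $p=\log(1/\delta)$, where $\delta$ is the failure probability. Chen, Zhou and Ma claimed that a balanced matrix reaches the optimal dimension in $O(N)$ time. Their matrix does not, but earlier lower bounds restrict the algorithm and leave open whether another method could. We prove that none can. If $n\ge N/\delta$, every random map, linear or not, from $\R^n$ to $\R^{O(p)}$ that preserves each distance within a constant factor with probability $1-\delta$ needs $\Omega(N+Np/\log(Np))$ real arithmetic operations on some vector with $N$ nonzeros. The algorithm may use arbitrary real constants, divisions, square roots and branching, and may preprocess the support for free. For $N\ge\log p$ a random sign matrix attains the bound, so the cost at fixed distortion is determined up to a constant factor. When $\log n$ is much smaller than $p$, we show that about $\sqrt p\,\log n$ operations per entry suffice, apart from a polynomial additive term.
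\end{abstract}

\begin{keyword}
dimensionality reduction \sep random projection \sep sparse \sep lower bound \sep algebraic computation tree
\end{keyword}
\end{frontmatter}

\section{Introduction}

Dimensionality reduction replaces the $n$ features of each sample by $d\ll n$ new ones, so that later computations need less time and memory. It is a standard first step in clustering \cite{BZD}, nearest neighbor search \cite{AC}, regression and low rank approximation \cite{CW}. For text and similar data, $n$ is huge while each sample has few nonzero entries. The step is then useful only if its own cost is governed by the number $N$ of these entries.

Random projection (RP) maps a sample $x$ to $Rx$, where $R\in\R^{d\times n}$ is random. Write $p=\log(1/\delta)$. With $d=O(\epsilon^{-2}p)$, a given distance is preserved up to $1\pm\epsilon$ with probability $1-\delta$ \cite{JL}, and this dimension is optimal \cite{JW,LN}. To preserve all distances among $m$ samples one takes $\delta$ of order $m^{-2}$.

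Much work has gone into making RP fast. Achlioptas \cite{Ach} used random signs as entries, and Ailon and Chazelle \cite{AC} used the Hadamard transform. For sparse samples, Kane and Nelson \cite{KN}, improving on \cite{DKS}, gave matrices with $O(\epsilon^{-1}p)$ nonzeros per column. Later refinements \cite{HKLNS} and recent subspace embeddings \cite{Hei} keep the factor $p$. Chen, Zhou and Ma \cite{CZM} proposed the stable sparse subspace embedding (S-SSE), which has one nonzero per column and balanced rows, and stated that it attains the optimal dimension in $O(N)$ time. This is false for their matrix (Section~\ref{sec:sparse}). The question remains whether any algorithm has this guarantee.

\begin{table}[t]
\centering
\caption{Operations needed to embed one sample with $N$ nonzeros. Here $\epsilon$ is a small constant, $d=\Theta(p)$, $n\ge N/\delta$ and $N\ge\log p$. The bound of \cite{FHL} concerns dense samples.}
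\label{tab:summary}
\begin{small}
\begin{tabular}{lll}
\toprule
Source & Algorithms & Operations\\
\midrule
\cite{AC} & Hadamard transform & $O(n\log n+p^3)$\\
\cite{KN} & sparse matrix & $O(Np)$\\
\cite{Ach,Lup,LZ} & sign matrix with shared sums & $O(N+Np/\log(Np))$\\
\midrule
\cite{NN} & entry-by-entry matrix products & $\Omega(Np)$\\
\cite{FHL} & scaled circuits, bounded coefficients & $\Omega(p\log p)$\\
This paper & all real arithmetic algorithms & $\Omega(N+Np/\log(Np))$\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

The existing lower bounds do not answer it, because each restricts the algorithm (Table~\ref{tab:summary}). The closest is due to Nelson and Nguyen \cite{NN}, who bound the number of nonzeros in a column of $R$. A dense matrix, however, may have a fast algorithm. Larsen, Nelson and Nguyen \cite{LNN} bound the update time of non-adaptive streaming algorithms. Fandina, H{\o}gsgaard and Larsen \cite{FHL} treat linear circuits with bounded coefficients followed by a rescaling. Such restrictions can matter: with unrestricted coefficients, the Fourier transform has circuits of size $o(n\log n)$ for infinitely many $n$ \cite{OAI}. Moreover, an embedding need not be linear.

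We remove these restrictions by studying the derivative of the computation. The derivative of a short computation has a short approximate description, whereas the derivative of an embedding must reveal where the nonzeros of the input lie. To our knowledge, this gives the first lower bound for Johnson--Lindenstrauss maps that is superlinear in $N+d$ and assumes nothing about the form of the map or its coefficients. The contributions are as follows.
\begin{itemize}
\item Every embedding of constant distortion, linear or not, needs
\[
\Omega\Big(N+\frac{NL}{\log(2NLd)}\Big),\qquad L=\log\min\{n/N,\,1/\delta\},
\]
expected operations on some input with $N$ nonzeros (Theorem~\ref{thm:main}).
\item The bound is tight when $n\ge N/\delta$ (Corollary~\ref{cor:tight}). In that range, $O(N)$ time is possible exactly when $1/\delta$ is polynomial in $N$. For $N=p$ the cost is $\Theta(p^2/\log p)$, although input and output have size $O(p)$.
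\item For linear maps the bound survives polynomially large distortion, and it holds even if the matrix is chosen after seeing the data (Theorem~\ref{thm:linear}).
\item The factor $L$ cannot be replaced by $p$. When $\log n$ is much smaller than $p$, a dense structured matrix needs only about $\sqrt p\,\log n$ operations per nonzero (Theorem~\ref{thm:sqrt}).
\end{itemize}

Section~\ref{sec:prelim} fixes the model and recalls the results we use. Section~\ref{sec:sparse} discusses sparse embedding and the known upper bound. Section~\ref{sec:hard} constructs the hard inputs, and Section~\ref{sec:prop} establishes their properties. Section~\ref{sec:cost} proves the theorems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and model of computation}

Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, $e_i$ is the $i$-th unit vector, and $\|\cdot\|$ is the Euclidean norm. For a vector $v$, we put $[v]_r=v$ if $\|v\|\le r$ and $[v]_r=0$ otherwise. Entropy and mutual information are denoted by $H$ and $I$; see \cite{CT} for their basic properties and Fano's inequality. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants.

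Our model is the algebraic computation tree \cite{BenOr}.

\begin{definite}[Program]
A program with $N$ real inputs and $d$ outputs is a rooted tree, possibly infinite, with one instruction at each internal node. An instruction
\begin{itemize}
\item computes $y+z$, $y-z$, $yz$, $y/z$ or $\sqrt y$; or
\item branches in two ways on $y>0$, $y\ge0$ or $y=0$; or
\item writes $y$ into one output.
\end{itemize}
The operands are inputs, arbitrary real constants, or values computed at ancestors. Unwritten outputs are zero. On each input for which the program is used, the run reaches a leaf, all divisors are nonzero and all radicands are positive.
\end{definite}

The instructions on the path to a leaf $\lambda$, with the branches ignored, define a map $F_\lambda$ into $\R^d$. It is smooth near every input that reaches $\lambda$.

\begin{definite}[Cost]
Let $f=f_\omega:\R^n\to\R^d$ be a random map with seed $\omega$. It has \emph{cost at most $T$ on $N$-sparse inputs} if the following holds. For each $\omega$ and each $S\subset[n]$ of size $N$, some program computes $f_\omega(x)$ from the nonzero entries of $x$, for all $x$ with support $S$. For each such $x$, the expected number of executed instructions is at most $T$. If this is required only when all nonzero entries lie in $[1,2]$, we speak of the cost on \emph{flat} $N$-sparse inputs.
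\end{definite}

Maps and programs are assumed to depend measurably on $\omega$. Otherwise the program may depend on $\omega$ and $S$ in any way. Thus random numbers, hashing, table look-ups and all work on indices are free.

\subsection{Theoretical basis}

\begin{lem}[\cite{Ach}]\label{lem:JL}
Let $0<\epsilon,\delta\le1/2$ and $d\ge C\epsilon^{-2}\log(1/\delta)$. Let $R\in\R^{d\times n}$ have independent uniform entries $\pm d^{-1/2}$. Then for each $x$, with probability at least $1-\delta$,
\begin{equation}\label{eq:JL}
(1-\epsilon)\|x\|\le\|Rx\|\le(1+\epsilon)\|x\|.
\end{equation}
\end{lem}

\begin{definite}[Embedding]
Let $D\ge1$. A random map $f:\R^n\to\R^d$ is a \emph{$(D,\delta)$-embedding} if for all $x,y\in\R^n$,
\[
\PP\big(\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|\big)\ge1-\delta .
\]
When the two inequalities hold, the pair $x,y$ is \emph{preserved}.
\end{definite}

A matrix satisfying \eqref{eq:JL}, divided by $1-\epsilon$, is such an embedding with $D=(1+\epsilon)/(1-\epsilon)\le3$. We also need two facts from real algebraic geometry.

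\begin{lem}[Warren \cite{Warren}; see \cite{Alon} for zero signs]\label{lem:warren}
Any $m$ real polynomials of degree at most $q\ge1$ in $k$ variables take at most $(8eqm)^k$ sign patterns in $\{-,0,+\}^m$.
\end{lem}

\begin{lem}[Ben-Or \cite{BenOr}]\label{lem:benor}
If a program of depth $t\ge1$ with one input decides membership in $A\subset\R$, then $A$ has $2^{O(t)}$ connected components.
\end{lem}

\section{Sparse embedding}\label{sec:sparse}

The S-SSE matrix puts one random sign in each column and assigns the columns to rows by sampling without replacement. Let $n\ge2d$, and let $n_a$ be the number of nonzeros in row $a$. By symmetry and convexity, the first two columns use the same row with probability
\[
\E\sum_{a=1}^d\frac{n_a(n_a-1)}{n(n-1)}\ \ge\ \frac{n/d-1}{n-1}\ \ge\ \frac1{2d}.
\]
Hence $R(e_1-e_2)=0$ with probability at least $1/(4d)$, and \eqref{eq:JL} forces $d\ge1/(4\delta)$. This contradicts \cite[Theorem~5.3]{CZM}, whose proof replaces a universal constant by a multiple of $1/d$.

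Several matrices with one nonzero per column do give a correct method. Algorithm~\ref{alg:bucket} is the mailman algorithm \cite{LZ}, which goes back to Lupanov \cite{Lup}, applied to the matrix of Lemma~\ref{lem:JL}.

\begin{algorithm}[ht]
\caption{Sign embedding with shared sums \cite{Ach,Lup,LZ}}\label{alg:bucket}
\begin{algorithmic}[1]
\REQUIRE $R\in\{\pm d^{-1/2}\}^{d\times n}$ and $x$ with $N\ge\max\{d,2\}$ nonzeros.
\ENSURE $Rx$.
\STATE Split the rows into $\lceil d/g\rceil$ bands of at most $g=\lfloor\log N\rfloor$ rows. Do the next three steps for each band.
\STATE Add each nonzero $x_i$ to the bucket named by the signs of column $i$ in the band.
\STATE Add up the buckets, each with the first sign of its name, and multiply by $d^{-1/2}$. This is the next output.
\STATE Delete the first sign of each name, merge buckets with equal names, and return to Step 3 if signs remain.
\end{algorithmic}
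\end{algorithm}

\begin{prop}[\cite{Lup,LZ}]\label{prop:upper}
For $d\ge2$, every matrix with entries $\pm d^{-1/2}$ has cost $O(N+d+Nd/\log(Nd))$ on $N$-sparse inputs.
\end{prop}

\begin{proof}
If $N\ge d$, use Algorithm~\ref{alg:bucket}. The number of buckets starts at no more than $2^g\le N$ and halves in each round, so a band costs $O(N)$. If $d>N$, split the nonzeros into $\lceil N/g\rceil$ groups of at most $g=\lfloor\log d\rfloor$. Tabulate all signed sums of each group in $O(2^g)=O(d)$ operations. Each output is then a scaled sum of one entry per group. In both cases $g=\Omega(\log(Nd))$.
\end{proof}

The next sections show that at fixed distortion nothing improves on this by more than a constant factor, once $n\ge N/\delta$ and $N\ge\log p$.

\section{Hard sparse inputs}\label{sec:hard}

Fix a $(D,\delta)$-embedding $f:\R^n\to\R^d$ of cost at most $T$, and an integer $b\ge2$ with $Nb\le n$. Algorithm~\ref{alg:hard} draws an input independently of the seed. The graded mode is used for the cost on all $N$-sparse inputs, and the flat mode for the cost on flat inputs.

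\begin{algorithm}[ht]
\caption{Hard sparse input}\label{alg:hard}
\begin{algorithmic}[1]
\REQUIRE $N$, $b$, $D$ and a mode, graded or flat.
\ENSURE A vector $x\in\R^n$ with $N$ nonzeros.
\STATE Let $G_\ell=\{(\ell-1)b+1,\dots,\ell b\}$ for $\ell\in[N]$.
\STATE Draw $s_\ell\in G_\ell$ and $u_\ell\in(0,1)$, all uniformly and independently.
\STATE In the graded mode set $\alpha=0$ and $\eta_\ell=(400D)^{-\ell}$. In the flat mode set $\alpha=1$ and $\eta_\ell=1$.
\STATE Return $x=\sum_{\ell=1}^N(\alpha+\eta_\ell u_\ell)e_{s_\ell}$.
\end{algorithmic}
\end{algorithm}

We attach a finite record to the run on $x$. Let $\Gamma$ be the set of multiples of $1/(100d)$ in $[-2D,2D]$, so that $|\Gamma|\le401dD$. For real $z$, let $\widehat z$ be the largest $\theta\in\Gamma$ with $\theta\le z$, or $\min\Gamma$ if there is none. Vectors and matrices are rounded entrywise. For $v\in\R^d$,
\begin{equation}\label{eq:round}
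\|v\|\le D\quad\Longrightarrow\quad\|\widehat v-v\|\le1/100 .
\end{equation}

Cut every program after $T'=\lceil900DT\rceil$ instructions, and put $F_\lambda=0$ at the leaves created by the cut. The map $f$ itself is unchanged. By Markov's inequality,
\begin{equation}\label{eq:cut}
\PP(\text{the run on $x$ is cut})\le\frac1{900D}.
\end{equation}
Let $V\in\R^{d\times N}$ be the Jacobian of $F_\lambda$ at $x$, where $\lambda$ is the leaf that $x$ reaches. The \emph{record} is the rounded matrix $\widehat V$.

\begin{rem}
The proof compares two bounds on the entropy of $\widehat V$. The upper bound holds because the run is short. The lower bound holds because the $\ell$-th column carries information about $s_\ell$. For a linear map, that column is simply the rounding of $Re_{s_\ell}$.
\end{rem}

\begin{rem}
A nonlinear map raises two difficulties. First, its derivative in one coordinate may depend on all the others. In the graded mode, later coordinates are negligible at scale $\eta_\ell$, so the $s_\ell$ can be treated in order. Second, the map may jump, so its derivative need not reflect its increments. Lemma~\ref{lem:slope} handles this by a stopping argument.
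\end{rem}

\section{Properties of the hard inputs}\label{sec:prop}

We prove that few records are possible and that the record retains much information about the support.

\subsection{Number of records}

Let $\mathcal V(t)$ be the set of rounded Jacobians of $F_\lambda$, taken over all programs with $N$ inputs and $d$ outputs, all leaves $\lambda$ of depth at most $t$, and all inputs that reach $\lambda$. It contains the zero matrix, so $\widehat V\in\mathcal V(T')$ always. Counting objects with real parameters by sign patterns is a standard method; see \cite{Alon}.

\begin{lem}\label{lem:count}
For $t\ge1$, $\log|\mathcal V(t)|\le C_1t\log(2tNdD)$.
\end{lem}

\begin{proof}
Pad the path with idle instructions to length $t$. Give each input its gradient, a unit vector in $\R^N$, and give each constant the gradient zero. By the chain rule, the value handled by instruction $k$ has gradient
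\[
\nabla_k=\beta_k\nabla'+\beta_k'\nabla'',
\]
where $\nabla',\nabla''$ are the gradients of its operands and $\beta_k,\beta_k'$ are real numbers. For a write we take $(\beta_k,\beta_k')=(1,0)$, and for a branch or an idle instruction $(0,0)$.

The \emph{shape} of the path lists, for each instruction, its operands and the output it writes, if any. All constants count as the same operand. There are at most $((N+t+1)^2(d+1))^t$ shapes. For a fixed shape, each entry of the Jacobian is a fixed polynomial of degree at most $t$ in the $2t$ numbers $\beta_k,\beta_k'$. The rounded Jacobian is determined by the signs of these polynomials minus the elements of $\Gamma$. This makes at most $401d^2ND$ polynomials, so Lemma~\ref{lem:warren} gives
\[
|\mathcal V(t)|\le\big((N+t+1)^2(d+1)\big)^t\,\big(8et\cdot401d^2ND\big)^{2t}.
\]
Taking logarithms proves the lemma.
\end{proof}

\subsection{Preservation of information}

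Fix $\ell\in[N]$. For $u\in[0,1]$, let $\gamma(u)$ be the vector $x$ with $u_\ell$ replaced by $u$. Let $\mathcal F$ be the $\sigma$-field generated by $\omega$, all the $s_j$, and the $u_j$ with $j\ne\ell$. It determines $f$, the program and the segment $\gamma$.

\begin{lem}\label{lem:pieces}
There is a set $B\subset[0,1]$, determined by $\mathcal F$, with $0,1\in B$ and $|B|\le K:=2^{C_2T'}d^2D$, that has the following property. On every interval in $[0,1]\setminus B$, the leaf of the cut program reached by $\gamma(u)$ is constant, and so is the $\ell$-th column of the record at $\gamma(u)$.
\end{lem}

\begin{proof}
The cut program has at most $2^{T'}$ leaves. For a leaf $\lambda$, an output $a\in[d]$ and $\theta\in\Gamma$, define
\begin{align*}
A_\lambda&=\{u\in(0,1):\gamma(u)\text{ reaches }\lambda\},\\
A_{\lambda,a,\theta}&=\{u\in A_\lambda:\partial_\ell F_{\lambda,a}(\gamma(u))\ge\theta\}.
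\end{align*}
Each of these sets is decided by a program of depth $O(T')$ with the single input $u$. That program checks $0<u<1$, treats the other entries of $x$ as constants, and follows the path to $\lambda$, rejecting if a branch leaves the path. It computes the derivative of each value along the way with $O(1)$ further instructions. By Lemma~\ref{lem:benor}, each set is a union of $2^{O(T')}$ intervals. Let $B$ consist of $0$, $1$ and all their endpoints.
\end{proof}

For an interval $A=[u,u']\subset[0,1]$, define its \emph{slope} by
\[
M(A)=\frac{f(\gamma(u'))-f(\gamma(u))}{\eta_\ell(u'-u)}\in\R^d .
\]
Put
\[
M_0=M([0,1]),\qquad w=[\widehat Ve_\ell]_{2D},\qquad J=\lceil\log(1800DK)\rceil .
\]
The next lemma says that $w$ is a nearly unbiased estimate of $M_0$. It uses the martingale of dyadic slopes, a classical tool for differentiating Lipschitz maps \cite{BL}. Since $f$ need not even be continuous, we stop the martingale before it meets a large slope.

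\begin{lem}\label{lem:slope}
If $(2J+1)\delta\le1/(900D)$, then $\E\,\big\|\E(w\mid\mathcal F)-[M_0]_D\big\|\le1/50$.
\end{lem}

\begin{proof}
Let $A_j$ be the closed dyadic interval of length $2^{-j}$ containing $u_\ell$; it is almost surely unique. The slope of an interval is the mean of the slopes of its halves. Hence, given $\mathcal F$, the sequence $M(A_0),\dots,M(A_J)$ is a martingale.

Call an interval \emph{steep} if its slope has norm greater than $D$. Let $\tau$ be the first $j<J$ such that one of the two halves of $A_j$ is steep, and let $\tau=J$ if there is no such $j$. Given $\mathcal F$, this is a stopping time. Put $M^*=0$ if $A_0$ is steep, and $M^*=M(A_\tau)$ otherwise. In the second case $A_\tau$ is not steep. Therefore $\|M^*\|\le D$, and optional stopping gives
\begin{equation}\label{eq:stop}
\E(M^*\mid\mathcal F)=[M_0]_D .
\end{equation}

Consider three bad events.
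\begin{enumerate}
\item $A_0$ is steep or $\tau<J$. Given $x$, this requires one of $2J+1$ fixed pairs not to be preserved. Since $\omega$ is independent of $x$, the probability is at most $(2J+1)\delta$.
\item $A_J$ meets $B$. Each point lies in at most two dyadic intervals of length $2^{-J}$, so the probability is at most $2K2^{-J}$.
\item The run on $x$ is cut.
\end{enumerate}
By the hypothesis, the choice of $J$ and \eqref{eq:cut}, each has probability at most $1/(900D)$.

Suppose that none occurs. Then $M^*=M(A_J)$, and $f=F_\lambda$ on $\gamma(A_J)$ for a single leaf $\lambda$. By the mean value theorem, the $a$-th coordinate of $M^*$ equals $\partial_\ell F_{\lambda,a}(\gamma(\xi_a))$ for some $\xi_a\in A_J$. Lemma~\ref{lem:pieces} now gives $\widehat{M^*}=\widehat Ve_\ell$. By \eqref{eq:round}, this vector is within $1/100$ of $M^*$. Its norm is thus at most $2D$, so it equals $w$.

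In every case $\|w-M^*\|\le3D$. Hence
\[
\E\|w-M^*\|\le\frac1{100}+3D\cdot\frac3{900D}=\frac1{50},
\]
and the lemma follows from \eqref{eq:stop} and Jensen's inequality.
\end{proof}

Let $Z_\ell=(\omega,s_1,u_1,\dots,s_{\ell-1},u_{\ell-1})$. A family $(a_i)_{i\in G_\ell}$ of vectors in $\R^d$, determined by $Z_\ell$, is a \emph{dictionary} if, with probability at least $1-1/(200D)$,
\begin{equation}\label{eq:dict}
\begin{gathered}
\|M_0\|\le D,\qquad\|a_{s_\ell}\|\le D,\qquad\|M_0-a_{s_\ell}\|\le1/100,\\
\|a_{s_\ell}-a_i\|\ge\sqrt2\quad\text{for all }i\in G_\ell\setminus\{s_\ell\}.
\end{gathered}
\end{equation}
A single sample of $w$ need not identify $s_\ell$. An average of $O(D^2)$ samples does, as in Maurey's empirical method \cite{Pisier}.

\begin{lem}\label{lem:info}
If $(2J+1)\delta\le1/(900D)$ and a dictionary exists, then
\[
I(s_\ell;\widehat V\mid Z_\ell)\ge\frac{\log b-2}{514D^2}.
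\]
\end{lem}

\begin{proof}
Write $s=s_\ell$, $Z=Z_\ell$ and $\mu=\E(w\mid Z,s)$. By \eqref{eq:dict},
\[
\E\big\|[M_0]_D-[a_s]_D\big\|\le\frac1{100}+\frac{2D}{200D}=\frac1{50}.
\]
The pair $(Z,s)$ is $\mathcal F$-measurable and determines $a_s$. So Lemma~\ref{lem:slope} and Jensen's inequality give $\E\|\mu-[a_s]_D\|\le1/25$. Thus $\|\mu-[a_s]_D\|>1/4$ with probability at most $4/25$.

Let $k=\lceil256D^2\rceil$. Given $(Z,s)$, draw independent vectors $w_1,\dots,w_k$ from the conditional law of $w$, and let $\bar w$ be their mean. Since $\|w\|\le2D$, we have $\E\|\bar w-\mu\|^2\le4D^2/k\le1/64$. Thus $\|\bar w-\mu\|>1/4$ with probability at most $1/4$.

With probability at least $1-4/25-1/4-1/200>1/2$, we therefore have $\|\bar w-a_s\|\le1/2$ and $\|a_s-a_i\|\ge\sqrt2$ for all $i\ne s$. In that case $a_s$ is the unique dictionary vector nearest to $\bar w$. Given $Z$, the index $s$ is uniform on $b$ values, so Fano's inequality yields
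\[
I(s;w_1,\dots,w_k\mid Z)\ge\tfrac12\log b-1 .
\]
By conditional independence, the left side equals
\[
H(w_1,\dots,w_k\mid Z)-kH(w\mid Z,s)\le k\,I(s;w\mid Z).
\]
Finally, $w$ is a function of $\widehat V$, and $k\le257D^2$.
\end{proof}

\section{Cost of embedding}\label{sec:cost}

\subsection{Arbitrary maps}

\begin{thm}\label{thm:main}
Let $n\ge2N$, $0<\delta\le1/2$, $D\ge1$ and $L=\log\min\{n/N,1/\delta\}$. If a $(D,\delta)$-embedding $f:\R^n\to\R^d$ has cost at most $T$ on $N$-sparse inputs, then
\begin{equation}\label{eq:main}
T\ge c\left(N+\frac{NL}{D^3\log(2NLdD)}\right).
\end{equation}
If $D\le1+10^{-8}/\log^2(2N)$, the same bound holds for the cost on flat $N$-sparse inputs.
\end{thm}

\begin{proof}
\emph{Reading the input.} Let $y$ have $N$ nonzero entries, all equal to $1$, and let $i$ be in its support. If the run on $y$ never uses $y_i$, then $f(y)=f(y+e_i)$, which has probability at most $\delta$. An instruction uses at most two inputs. Hence $2T\ge(1-\delta)N$, and $T\ge N/4$.

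\emph{Parameters.} Put $Q=2NLdD\ge2$, and let $C_0$ be a large constant. If $L\le C_0\log Q$ or $T\ge NL$, then \eqref{eq:main} already holds. Assume neither, and set
\[
b=\lfloor2^{L/2}\rfloor,\qquad h=\lceil\log(1600\sqrt N)\rceil .
\]
Then $Nb\le n$ and $\delta\le b\delta\le2^{-L/2}\le Q^{-C_0/2}$. Also $T'$, $J$ and $h$ are $O(Q)$, with constants that do not depend on $C_0$. So for $C_0$ large enough,
\begin{equation}\label{eq:param}
(2J+1)\delta\le\frac1{900D},\qquad(b+3h+3)\delta\le\frac1{200D},\qquad\log b-2\ge\frac L4 .
\end{equation}
We now give a dictionary for each $\ell$, writing $s=s_\ell$. In each mode, \eqref{eq:dict} will follow from the preservation of at most $b+3h+3$ pairs that are determined by $x$. By \eqref{eq:param}, this has the required probability.

\emph{Graded mode.} Let $x^-$ and $x^+$ be the parts of $x$ in the groups $G_j$ with $j<\ell$ and $j>\ell$, respectively. Define
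\[
a_i=\frac{f(x^-+\eta_\ell e_i)-f(x^-)}{\eta_\ell},\qquad i\in G_\ell .
\]
These vectors are determined by $Z_\ell$. We have $\gamma(0)=x^-+x^+$ and $\gamma(1)=x^-+\eta_\ell e_s+x^+$, where
\[
\|x^+\|\le\sum_{j>\ell}\eta_j\le\frac{\eta_\ell}{200D}.
\]
If the pairs $(\gamma(0),\gamma(1))$ and $(x^-,x^-+\eta_\ell e_s)$ are preserved, then $\|M_0\|\le D$ and $\|a_s\|\le D$. If $(\gamma(0),x^-)$ and $(\gamma(1),x^-+\eta_\ell e_s)$ are preserved, then
\[
\|M_0-a_s\|\le2D\|x^+\|/\eta_\ell\le1/100 .
\]
If the $b-1$ pairs $(x^-+\eta_\ell e_s,x^-+\eta_\ell e_i)$ with $i\ne s$ are preserved, then $\|a_s-a_i\|\ge\sqrt2$. This proves \eqref{eq:dict} from $b+3$ pairs.

\emph{Flat mode.} Here $D\le1+10^{-8}/\log^2(2N)$. We use the fact, familiar from John's work \cite{John}, that a near-isometry turns slowly from one scale to the next. Put $y=\gamma(0)$, so that $\|y\|\le2\sqrt N$, and define
\[
a_i=\frac{f(2^he_i)-f(0)}{2^h},\qquad q_j=\frac{f(y+2^je_s)-f(y)}{2^j}\quad(0\le j\le h).
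\]
Note that $q_0=M_0$. For $j<h$, let
\[
v=f(y+2^je_s)-f(y),\qquad v'=f(y+2^{j+1}e_s)-f(y+2^je_s).
\]
If the three pairs among these three points are preserved, then
\[
\|q_j-q_{j+1}\|^2=\frac{\|v-v'\|^2}{4^{j+1}}
=\frac{2\|v\|^2+2\|v'\|^2-\|v+v'\|^2}{4^{j+1}}\le D^2-1 .
\]
The case $j=0$ also gives $\|M_0\|\le D$. If $(y,0)$ and $(y+2^he_s,2^he_s)$ are preserved, then $\|q_h-a_s\|\le2D\|y\|2^{-h}\le1/200$. Since $h\le12\log(2N)$,
\[
\|M_0-a_s\|\le h\sqrt{D^2-1}+1/200\le1/100 .
\]
The pairs $(0,2^he_s)$ and $(2^he_s,2^he_i)$ give the rest of \eqref{eq:dict}. In all we used $b+3h+2$ pairs.

\emph{Comparing entropies.} The variable $Z_{\ell+1}$ contains $Z_\ell$ and $s_\ell$. Hence Lemma~\ref{lem:info} and \eqref{eq:param} give
\begin{align*}
H(\widehat V)&\ge\sum_{\ell=1}^N\big(H(\widehat V\mid Z_\ell)-H(\widehat V\mid Z_{\ell+1})\big)\\
&\ge\sum_{\ell=1}^NI(s_\ell;\widehat V\mid Z_\ell)\ \ge\ \frac{NL}{2056D^2}.
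\end{align*}
On the other hand, Lemma~\ref{lem:count} gives $H(\widehat V)\le\log|\mathcal V(T')|=O(DT\log Q)$. Together with $T\ge N/4$, these two bounds prove \eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor:tight}
Fix $D>1$. There is a constant $C_D$ such that the following holds. Let $p=\log(1/\delta)\ge2$, $N\ge\log p$, $n\ge N/\delta$ and $C_Dp\le d\le(Np)^{O(1)}$. Then the optimal cost on $N$-sparse inputs, over all $(D,\delta)$-embeddings of $\R^n$ into $\R^d$, is
\[
\Theta\Big(N+\frac{Np}{\log(Np)}\Big).
\]
In particular, it is $O(N)$ if and only if $p=O(\log 2N)$.
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $L=p$. For the upper bound, take $O(p)$ rows in Lemma~\ref{lem:JL}, rescale, leave the other outputs zero, and apply Proposition~\ref{prop:upper}. Its additive term $O(p)$ is absorbed because $\log(Np)\le2N$.
\end{proof}

\begin{rem}
No superlinear lower bound is known for unrestricted linear circuits computing an explicit matrix, an obstacle stressed in \cite{FHL}. Theorem~\ref{thm:main} avoids it because the hard support is random and is never exhibited. For the same reason the theorem says nothing new about dense inputs.
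\end{rem}

\begin{rem}
The theorem counts operations on real numbers, and it uses the multiplicative guarantee for very close pairs. Linear embeddings satisfy that guarantee at all scales automatically. The theorem does not cover maps that allow an additive error or accept only inputs from a fixed grid. Some restriction of this kind is necessary: a $0/1$ vector is determined by its support, so a program could simply write down its image.
\end{rem}

\subsection{Linear maps chosen from the data}

For a matrix, Lemma~\ref{lem:count} alone gives a lower bound. As in \cite{NN}, we only ask the matrix to embed the points $0,e_1,\dots,e_n$. Call a support $S$ \emph{$t$-cheap} for $R$ if some program computes $Rx$ for all $x$ with support $S$, and executes at most $t$ instructions on a set of positive measure.

\begin{thm}\label{thm:linear}
Let $n\ge2N$, $L=\log(n/N)$ and $t=\lfloor cNL/\log(2NLdD)\rfloor$, where $c$ is small enough.
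\begin{enumerate}
\item If $R\in\R^{d\times n}$ preserves all pairs among $0,e_1,\dots,e_n$ within the factor $D$, then at most $\binom nN^{1/2}$ supports of size $N$ are $t$-cheap for $R$.
\item If $n\ge256$ and $d,D\le n$, there is a dataset consisting of $0,e_1,\dots,e_n$ and $n^3$ samples with $N$ nonzeros that has the following property. For every $R\in\R^{d\times n}$ preserving all its pairs within the factor $D$, fewer than half of these samples have a $t$-cheap support.
\end{enumerate}
\end{thm}

\begin{proof}
Let $R_S$ be the submatrix with columns in $S$. If $S$ is $t$-cheap, then for some leaf $\lambda$ of depth at most $t$, the maps $F_\lambda$ and $R_S$ agree on a set of positive measure whose points reach $\lambda$. Their Jacobians agree at a density point of that set, so $\widehat R_S\in\mathcal V(t)$. The columns of $R$ have norm at most $D$ and mutual distances at least $\sqrt2$. By \eqref{eq:round}, the columns of $\widehat R$ are distinct, so $S\mapsto\widehat R_S$ is injective. Lemma~\ref{lem:count}, or $|\mathcal V(0)|=1$ when $t=0$, gives
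\[
|\mathcal V(t)|\le2^{NL/2}\le\binom nN^{1/2}.
\]
This proves the first part.

For the second part, draw $m=n^3$ supports independently and uniformly, and take any samples with these supports. Fix $W\in\Gamma^{d\times n}$ with distinct columns. A random support satisfies $W_S\in\mathcal V(t)$ with probability at most $\binom nN^{-1/2}\le1/16$. At least half of the $m$ supports do so with probability at most $2^m16^{-m/2}=2^{-m}$. There are at most $(401n^2)^{n^2}<2^m$ matrices $W$. Hence one choice of supports works for every $W$, and in particular for $W=\widehat R$.
\end{proof}

\subsection{Very small failure probability}

The bound \eqref{eq:main} stops growing once $\delta<N/n$. We show that near-linear growth in $p$ really does end. Fast matrix multiplication was applied to tensor products of sign vectors by Valiant \cite{Valiant}, and to streaming sketches by Alman and Yu \cite{AY}. We combine this idea with three known results. A matrix $\Phi$ is \emph{$(k,\epsilon)$-RIP} if $|\|\Phi x\|^2-\|x\|^2|\le\epsilon\|x\|^2$ for all $x$ with at most $k$ nonzeros.

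\begin{lem}\label{lem:known}
\begin{enumerate}
\item \textup{\cite{ALPT}} Let $X_1,\dots,X_n\in\R^m$ be independent centered random vectors with $\|X_i\|^2=m$ and $(\E|\langle X_i,y\rangle|^q)^{1/q}\le q\|y\|$ for all $y$ and $q\ge2$. If $C\epsilon^{-2}k\log^2n\le m\le n$, the matrix with columns $X_i/\sqrt m$ is $(k,\epsilon)$-RIP with positive probability.
\item \textup{\cite{KW}} If $\Phi$ is $(k,\epsilon/4)$-RIP with $k\ge40\log(4/\delta)$, then multiplying its columns by independent random signs gives a matrix that satisfies \eqref{eq:JL} for each $x$ with probability at least $1-\delta$.
\item \textup{\cite{LR}} For each $\kappa>0$ there is an integer $\nu$ such that an $r\times r^\nu$ matrix and an $r^\nu\times r$ matrix can be multiplied in $O_\kappa(r^{\nu+1+\kappa})$ operations.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:sqrt}
Fix $\kappa>0$. Let $n\ge2$, $0<\epsilon,\delta\le1/2$ and $\rho=\epsilon^{-1}\sqrt{\log(1/\delta)}\,\log n$. There is a random matrix with $O(\epsilon^{-2}\log(1/\delta))$ rows that satisfies \eqref{eq:JL} for each $x\in\R^n$ with probability at least $1-\delta$, and whose cost on $N$-sparse inputs is $O_\kappa(N\rho^{1+\kappa}+\rho^{O_\kappa(1)})$ for every $N$.
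\end{thm}

\begin{proof}
Let $r=\lceil C'\rho\rceil$ for a large absolute constant $C'$. If $r^2>n$, the matrix of Lemma~\ref{lem:JL} costs $O(r^4)$ and we are done.

Otherwise let $X_i=y_iz_i^\top\in\R^{r\times r}$, where $y_i,z_i$ are independent uniform sign vectors. The moment condition in Lemma~\ref{lem:known}(1) is the hypercontractive inequality for Rademacher polynomials of degree two. So we can fix the $y_i,z_i$ such that
\[
\Phi x=\frac1r\sum_{i}x_i\,y_iz_i^\top
\]
is $(\lceil40\log(8/\delta)\rceil,\epsilon/12)$-RIP. Apply random signs to $x$, then $\Phi$, and then the matrix of Lemma~\ref{lem:JL} with parameters $\epsilon/3$ and $\delta/2$. By Lemma~\ref{lem:known}(2), the composition satisfies \eqref{eq:JL} with probability at least $1-\delta$.

For $x$ with $N$ nonzeros, $\Phi x$ is the product of an $r\times N$ and an $N\times r$ matrix, which are formed in $O(rN)$ operations. Split the inner dimension into $\lceil N/r^\nu\rceil$ blocks and use Lemma~\ref{lem:known}(3). This costs $O_\kappa(Nr^{1+\kappa}+r^{\nu+1+\kappa})$. The last matrix costs $O(r^4)$.
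\end{proof}

\begin{rem}
Let $\epsilon$ be fixed, $\log n\le p^{1/3}$, and $N$ a large power of $p$. Then Theorem~\ref{thm:sqrt} gives $O(p^{0.9})$ operations per nonzero. For the same $N$ and $p$ but $n\ge N/\delta$, Corollary~\ref{cor:tight} shows that $\Theta(p/\log p)$ are needed.
\end{rem}

\section{Conclusion}\label{sec:concl}

Sparse random projection aims at the optimal dimension in time proportional to the number of nonzeros. We have shown that real arithmetic cannot achieve this with high confidence when there are many features. At fixed distortion, each nonzero costs $\Theta(1+p/\log(Np))$ operations. Neither a structured matrix nor a nonlinear map improves on random signs by more than a constant factor. Our bound does not determine the dependence on $\epsilon$.

Two further questions remain. When $p$ is much larger than $\log n$, can a linear embedding of fixed distortion run in $(N+p)(\log n)^{O(1)}$ operations? And does the lower bound persist when $\delta^{-\Omega(1)}$ samples are embedded together by a single program?

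\end{document}
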